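# Discretized Approximations for Multichain POMDP: Convergence to a Computable Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discretized lower approximations for average cost POMDP when the optimal average cost $J^*$ may depend on the initial distribution. No algorithm approximates $J^*$ in this generality, and we show that regular grids can fail even on very simple problems. We introduce a discretization scheme on a geometric grid, which does not depend on the model parameters, and prove that its cost approximations converge for every finite POMDP. The limit $J^\circ$ is the optimal cost under a vanishing probability of seeing the hidden state. It is also the lower semicontinuous envelope of $J^*$ under perturbations of the model that add no state transitions. We prove that $J^\circ$ can be computed to any prescribed accuracy for every finite POMDP. It equals $J^*$ if and only if $J^*$ is linear on certain faces of the belief simplex, which are determined by the zero pattern of the model.

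## 1 INTRODUCTION

Our subject is the long-run average cost of a partially observable Markov decision process (POMDP) with finite sets $\mathcal S$, $\mathcal U$, $\mathcal Z$ of states, controls and observations. The optimal average cost $J^*$ is a function on the simplex $X$ of initial distributions, or beliefs.

The grid-based lower approximations of (Lovejoy, 1991) and (Zhou and Hansen, 2001) were carried over to this criterion by (Yu and Bertsekas, 2004). Those authors asked whether the approximations converge to $J^*$ as the grid is refined. They proved convergence when $J^*$ is constant and the optimality equation has a continuous solution, and remarked that their argument does not cover a non-constant $J^*$. We call the latter the *multichain* case. It includes maximizing the probability of reaching a target, for which grids are used in verification without a convergence guarantee (Bork et al., 2020). A version of the question is also raised in (Ziliotto, 2021).

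An unconditional positive answer is impossible. Approximating $J^*$ is undecidable (Madani, Hanks, and Condon, 2003), while finite-state controllers give convergent upper bounds (Chatterjee, Saona, and Ziliotto, 2022). Hence no computable sequence of lower bounds converges to $J^*$ for all models.

Later work has therefore restricted the model. Contraction, ergodicity and Doeblin conditions lead to a constant $J^*$ (Demirci, Kara, and Yüksel, 2023; Chatterjee et al., 2024, 2026). For reachability, (Fijalkow et al., 2026) treat posterior-deterministic POMDP. The closest work concerns *revealing* POMDP, in which every new state is identified with positive probability. These were introduced by (Belly et al., 2025), who also suggested adding revelations to an arbitrary POMDP as an optimistic semantics. Their values can be approximated in exponential time, both for parity objectives (Asadi et al., 2025) and for average cost (Asadi, Chatterjee, and Lurie, 2026). These algorithms take a fixed positive revelation probability as part of their input.

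We place no restriction on the model. Let $J_\eta$ be the optimal average cost when each new state is announced with probability $\eta$, and let $J^\circ=\lim_{\eta\downarrow0}J_\eta$. For every finite POMDP we prove the following.

1. A single family of discretization schemes converges to $J^\circ$ from below. There is a necessary and sufficient condition for $J^\circ=J^*$, which holds for all constant-cost models and all revealing models (Theorem 1).
2. The function $J^\circ$ is computable to any given accuracy (Theorem 2).
3. The function $J^\circ$ is the lower semicontinuous envelope of $J^*$ under perturbations that add no state transitions. It is continuous in the model parameters when their zero pattern is fixed (Theorem 3).

Thus the undecidable part of $J^*$ is exactly the jump $J^*-J^\circ$ that an arbitrarily small improvement of the sensor can produce. Theorem 2 does not follow from the computability of each $J_\eta$, since a monotone limit of computable numbers need not be computable. In the related setting of perturbed hybrid systems, reachability under vanishing noise is itself undecidable (Asarin and Bouajjani, 2001).

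The difficulty is that interpolation gives the controller a little information at every stage, and over an infinite horizon this can accumulate. We identify faces of $X$ on which information has no value for $J^\circ$. We show that the distance of the belief from these faces has a bounded expected sum, uniformly over policies. We then use a grid whose interpolation error is small *relative to that distance*.

Section 2 introduces the scheme, and Section 3 proves the three theorems. Section 4 gives two counterexamples: one in which regular grids fail although $J^\circ=J^*$, and one in which every finite grid fails.

## 2 DISCRETIZED APPROXIMATIONS

### 2.1 NOTATION AND KNOWN RESULTS

Let $n=|\mathcal S|$. The entry $M_{u,z}(s,\bar s)$ is the probability of moving to $\bar s$ and observing $z$ when control $u$ is applied at $s$. Put $A_u=\sum_zM_{u,z}$, and let $p$ be the smallest positive entry of the matrices $M_{u,z}$. The costs $g_u(s)$ are scaled to lie in $[0,1]$.

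Beliefs are row vectors, and $e_s$ are the vertices of $X$. For $x\in\mathbb R_+^{\mathcal S}$ we write $|x|=\sum_sx(s)$, and $x_B$ for the vector equal to $x$ on $B$ and zero elsewhere. The *face* of $B$ consists of the vectors supported in $B$. Every function on $X$ is extended to $\mathbb R_+^{\mathcal S}$ by positive homogeneity, and $\|\cdot\|$ is the supremum norm on $X$. A function on $\mathcal S$, such as $g_u$, is identified with a linear function of $x$. Define

$$(P_uv)(x)=\sum_zv(xM_{u,z}),\qquad (Lv)(x)=\sum_sx(s)v(e_s).$$

Thus $P_uv$ is the expectation of $v$ at the next belief, and $Lv$ is its expectation once the state is announced. The optimal $N$-stage costs satisfy $V_0=0$ and $V_{N+1}=\min_u[g_u+P_uV_N]$.

Let $\mathcal C_K$ be the set of concave, positively homogeneous functions with

$$0\le v(x+y)-v(x)\le K|y|,\qquad \forall x,y\ge0.$$

These functions are superadditive and $K$-Lipschitz in the $\ell_1$ norm. The set $\mathcal C_K$ is closed under $P_u$, $L$, minima and pointwise limits, and $V_N\in\mathcal C_N$. If $v\in\mathcal C_K$, then $v-Lv$ is nonnegative and superadditive, hence nondecreasing, so it also lies in $\mathcal C_K$.

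We use two published results, valid for every finite POMDP.

- **(F1)** The limit of $V_N/N$ exists and equals the optimal average cost $J^*$, in both the liminf and the limsup sense (Rosenberg, Solan, and Vieille, 2002; Venel and Ziliotto, 2016).
- **(F2)** For each $x$, $J^*(x)=\inf_\sigma J_\sigma(x)$, where $J_\sigma$ is the average cost of a deterministic finite-state controller $\sigma$ (Chatterjee, Saona, and Ziliotto, 2022).

By the Lipschitz bound, the convergence in (F1) is uniform. It follows that $J^*\in\mathcal C_1$ and $J^*=\min_uP_uJ^*$.

A *scheme* consists of a finite grid $G=\{x_i\}\subset X$ and a convex representation $x=\sum_i\gamma_i(x)x_i$ of each belief. We identify it with the operator $(Qv)(x)=\sum_i\gamma_i(x)v(x_i)$. In homogeneous form, a scheme splits $x$ into multiples $y_j$ of grid points, with $x=\sum_jy_j$ and $(Qv)(x)=\sum_jv(y_j)$.

The two modified belief MDPs of (Yu and Bertsekas, 2004) have costs $g_u$ and transition operators

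$$\tilde P_u=P_uQ\quad\text{(type 1)},\qquad \tilde P_u=QP_u\quad\text{(type 2)}.$$

Both enter a fixed finite set after one stage. Their optimal average cost $\tilde J=\lim_N\tilde V_N/N$ can therefore be computed exactly by multichain algorithms (Puterman, 1994). Since $Qv\le v$ for concave $v$, induction on $N$ gives $\tilde J\le J^*$.

For $0<\eta<1$, the *leaky model* is the POMDP in which the new state is appended to the observation with probability $\eta$, independently at each stage. Its transition operator is $P_uR_\eta$, where

$$R_\eta v=(1-\eta)v+\eta Lv.$$

Let $J_\eta$ be its optimal average cost. For concave $v$, the function $R_\eta v$ is nonincreasing in $\eta$. By the same induction, so is $J_\eta$. We may therefore define

$$J^\circ=\lim_{\eta\downarrow0}J_\eta\le J^*.$$

### 2.2 A NEW SCHEME

#### 2.2.1 The Geometric Grid

Fix $\theta\in(0,1/2]$. A vector $x$ has a *gap* at a nonempty proper subset $B\subset\mathcal S$ if

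$$0<\max_{s\notin B}x(s)<\theta\min_{s\in B}x(s).$$

Gaps correspond to consecutive ratios below $\theta$ in the sorted list of positive coordinates. We split $x$ in two steps.

**Step 1 (closing gaps).** If $x$ has a gap, take the smallest such $B$ and split

$$x=(1-c)x_B+(cx_B+x_{B^c}),\qquad c=\frac{\max_{s\notin B}x(s)}{\theta\min_{s\in B}x(s)}\in(0,1).\tag{1}$$

Otherwise leave $x$ unchanged. Let $H_\theta$ be the operator of this split. Each piece in (1) has fewer gaps than $x$, so after $n-1$ rounds no piece has a gap.

**Step 2 (rounding).** Scale a resulting piece $y$ so that its largest coordinate is 1. Its positive coordinates are then at least $\theta^{n-1}$. Round each of them, independently and without bias, to one of the two adjacent integer powers of $1-\theta$. The resulting random vector $Y$ satisfies

$$\mathrm E\{Y\}=y,\qquad Y\ge(1-\theta)y.$$

Put $(\Gamma_\theta v)(y)=\mathrm E\{v(Y)\}$.

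Our two schemes are

$$Q_\theta=H_\theta^{\,n-1}\Gamma_\theta,\qquad Q_\theta^+=(1-\theta)Q_\theta+\theta L.$$

They use the same grid, which contains the vertices of $X$ and has at most $(3+n\theta^{-1}\ln\theta^{-1})^n$ points.

After normalization, a split (1) moves a belief by at most $2n\theta$ in $\ell_1$ norm, and rounding moves it by at most $4\theta$. So $Q_\theta$ is an $\epsilon$-discretization scheme in the sense of Yu and Bertsekas, with $\epsilon\le4n^2\theta$. The scheme $Q_\theta^+$ mixes it with a small weight on the QMDP scheme $L$.

Step 1 is related to belief clipping (Bork, Katoen, and Quatmann, 2022) and to the cut operation of (Fijalkow et al., 2026). Here the small coordinates are removed or magnified *together*, so that their ratios are preserved.

#### 2.2.2 Accuracy Near Faces

For a family $\mathcal F$ of subsets of $\mathcal S$ with $\emptyset\in\mathcal F$, let

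$$\rho_{\mathcal F}(x)=\min_{B\in\mathcal F}|x_{B^c}|.$$

This function lies in $\mathcal C_1$ and measures the distance to the faces of $\mathcal F$. If $v\in\mathcal C_K$ is linear on each of these faces, then $v-Lv$ vanishes on them, and so

$$0\le v-Lv\le K\rho_{\mathcal F}.\tag{2}$$

**Definition 1** *A sequence of schemes $Q_k$ is* face-accurate *if, for every such $\mathcal F$, $K$ and $v$, and every $\delta>0$,*

$$Q_kv\ge v-\delta\rho_{\mathcal F}\quad\text{for all sufficiently large }k.$$

Taking $\mathcal F=\{\emptyset\}$ gives $\|Q_kv-v\|\to0$, which is all that is needed for discounted problems.

**Proposition 1** *Both $Q_\theta$ and $Q_\theta^+$ are face-accurate along any sequence $\theta\to0$.*

**Proof:** Write $\rho=\rho_{\mathcal F}$. All the operators preserve linear functions, so we may replace $v$ by $v-Lv$. Then $Lv=0$ and $0\le v\le K\rho$.

We first show that, for any $\delta>0$,

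$$H_\theta v\ge v-\delta\rho\quad\text{for all small }\theta.\tag{3}$$

With $y=cx_B+x_{B^c}$, the loss in the split (1) is $\Delta=v(x)-(1-c)v(x_B)-v(y)$. Since $v\ge0$ and $v(y)\ge cv(x_B)$, we have

$$\Delta\le v(x)-v(y)\le K\rho(x),\qquad \Delta\le v(x)-v(x_B)\le K|x_{B^c}|.\tag{4}$$

Suppose (3) fails. Then there are $\theta_j\to0$ and vectors $x^j$ whose losses satisfy $\Delta_j>\delta\rho(x^j)$. By (4), $\rho(x^j)>0$, and we rescale so that $\rho(x^j)=1$. Along a subsequence, the set $B$ is fixed and each coordinate of $y^j$ converges in $[0,\infty]$. Let $I$ be the set of coordinates with infinite limit, and let $\xi=\lim_jy^j_{I^c}$.

By the second bound in (4),

$$\min_{s\in B}y^j(s)=\frac1{\theta_j}\max_{s\notin B}x^j(s)\ge\frac{\delta}{nK\theta_j}\to\infty.$$

Thus $B\subseteq I$, and $x^j$ agrees with $y^j$ outside $I$. Put

$$\lambda=\sup_{t>0}v(t\mathbf 1_I+\xi),\qquad \varepsilon_j=K\|y^j_{I^c}-\xi\|_1\to0.$$

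Monotonicity and the Lipschitz bound give $v(x^j)\le\lambda+\varepsilon_j$. They also give, for each fixed $t$ and all large $j$,

$$K\ge v(x^j)\ge v(y^j)\ge v(t\mathbf 1_I+\xi)-\varepsilon_j.$$

So $\lambda$ is finite, and both $v(x^j)$ and $v(y^j)$ tend to $\lambda$. By (4), this contradicts $\Delta_j>\delta$. Hence (3) holds.

Next, $Y\ge(1-\theta)y$ implies $\Gamma_\theta v\ge(1-\theta)v\ge v-\theta K\rho$. The operator $H_\theta$ is linear and monotone, and $H_\theta\rho\le\rho$ by superadditivity. Applying (3) $n-1$ times gives

$$Q_\theta v\ge v-\big((n-1)\delta+\theta K\big)\rho.$$

Finally, $Q_\theta^+v=(1-\theta)Q_\theta v\ge Q_\theta v-\theta K\rho$. Since $\delta$ was arbitrary, the result follows. $\square$

## 3 THE MULTICHAIN AVERAGE COST PROBLEM

We first identify the relevant faces and prove a drift inequality for the distance to them. We then turn to convergence, error bounds and perturbations.

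### 3.1 SAFE SETS

The following construction combines the end component decomposition of an MDP (de Alfaro, 1997) with the subset construction for safety objectives (Chatterjee, Doyen, and Henzinger, 2010).

Let $\Pi$ be a partition of $\mathcal S$. A *switch* is a transition between different blocks. Let $m_u(s)$ be the probability of a switch from $s$ under $u$. The *successors* of a set $B$ under $u$ are the supports of the vectors $\mathbf 1_BM_{u,z}$, $z\in\mathcal Z$.

Let $\mathcal F_0$ contain all subsets of $\mathcal S$. Put $B\in\mathcal F_{k+1}$ if, for some $u$, we have $m_u=0$ on $B$ and all successors of $B$ under $u$ lie in $\mathcal F_k$. By induction, $B\in\mathcal F_k$ exactly when a single deterministic policy avoids switches for $k$ stages from every initial state in $B$.

These families contain $\emptyset$, are closed under taking subsets, and decrease with $k$. They are therefore constant from $k=\ell:=2^n$ on. We call the members of $\mathcal F_\ell$ *$\Pi$-safe*. A control $u$ is *$\Pi$-safe at $B$* if $m_u=0$ on $B$ and all successors of $B$ under $u$ are $\Pi$-safe. A set is $\Pi$-safe exactly when it has such a control.

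Draw an edge $s\to\bar s$ if $A_u(s,\bar s)>0$ for some $u$ that is $\Pi$-safe at $\{s\}$. Let $\Pi^+$ be the partition into strongly connected components of this graph. It refines $\Pi$, so every $\Pi^+$-safe set is $\Pi$-safe.

Starting from $\{\mathcal S\}$ and repeating $\Pi\mapsto\Pi^+$, we reach a fixed point $\Pi^*$ in at most $n-1$ steps. Unless another partition is specified, *safe*, *block* and $m_u$ will refer to $\Pi^*$. We write $\rho$ for $\rho_{\mathcal F}$, with $\mathcal F$ the family of safe sets. The safe sets depend only on the zero pattern of the model.

A POMDP is *revealing* if, whenever $A_u(s,\bar s)>0$, there is a $z$ such that $M_{u,z}(s,\bar s)>0$ and all columns of $M_{u,z}$ other than $\bar s$ vanish. The leaky models are revealing. Their additional successors are subsets of the original ones, so they have the same blocks, safe sets and safe controls as the original model.

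The next lemma uses the device of waiting safely for a revelation, as in (Asadi, Chatterjee, and Lurie, 2026).

**Lemma 1** *In a revealing POMDP, suppose $v\in\mathcal C_K$ satisfies $v(x)\le(P_uv)(x)$ whenever $u$ is safe at the support of $x$. Then $s\mapsto v(e_s)$ is constant on each block, and $v$ is linear on each safe face.*

**Proof:** Start from a belief $x$ with safe support, and always apply a control that is safe at the current support. The hidden state stays in its initial block, and $v(x_t)$ is a bounded submartingale.

Let $\tau\ge1$ be the first time the belief is a vertex. Each stage produces a vertex with conditional probability at least $p$, so $\tau$ is finite almost surely. By optional stopping,

$$v(x)\le\mathrm E\{v(e_{s_\tau})\}.\tag{5}$$

Let $s$ maximize $v(e_s)$ over its block, and let $s\to\bar s$. Apply (5) with $x=e_s$ and a first control that witnesses this edge. The event $\{\tau=1,s_1=\bar s\}$ has positive probability, so $\bar s$ is also a maximizer. Strong connectivity gives the first claim.

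The right side of (5) therefore equals $(Lv)(x)$. Since $v\ge Lv$, the second claim follows. $\square$

### 3.2 A DRIFT INEQUALITY

Set $\kappa=(4\ell^2p^{-\ell-1})^n$.

**Proposition 2** *For every POMDP there is a function $\Phi$, linear on each safe face, such that $\Phi$ and $\Phi+\rho$ belong to $\mathcal C_\kappa$ and*

$$P_u\Phi\ge\Phi+\rho+m_u,\qquad\forall u\in\mathcal U.\tag{6}$$

In particular, $\mathrm E\{\sum_t\rho(x_t)\}\le\kappa$ under every policy.

**Proof:** We construct such a function for each partition in the refinement sequence. For $\{\mathcal S\}$ we have $\rho=m_u=0$, and we take $\Phi=0$.

Suppose $\Phi\in\mathcal C_K$ is linear on the $\Pi$-safe faces and satisfies (6) with the $\rho$ and $m_u$ of $\Pi$. Let $\rho^+$ and $m_u^+$ be the corresponding quantities for $\Pi^+$.

*Counting switches.* Order the blocks of $\Pi^+$ topologically. This gives a function $r:\mathcal S\to\{0,\dots,n-1\}$ that is constant on these blocks and increases by at least 1 along every edge between two of them.

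If $u$ is $\Pi$-safe at $\{s\}$, then

$$(P_ur)(e_s)-r(s)\ge m_u^+(s).$$

Otherwise the left side is at least $-(n-1)\ge m_u^+(s)-n$. In that case either $m_u(s)>0$, or some vector $e_sM_{u,z}$ has a support contained in no $\Pi$-safe set. Either way, $m_u(s)+(P_u\rho)(e_s)\ge p$.

Multiply by $x(s)$, sum over $s$, and use $LP_u\rho\le P_u\rho$. This gives

$$P_ur\ge r+m_u^+-\frac np\,(m_u+P_u\rho).$$

The induction hypothesis can be written as

$$P_u(\Phi+\rho)\ge(\Phi+\rho)+m_u+P_u\rho.$$

Hence $\Theta=r+\frac np(\Phi+\rho)$ satisfies

$$P_u\Theta\ge\Theta+m_u^+.\tag{7}$$

It is linear on the $\Pi$-safe faces, and so on the $\Pi^+$-safe faces.

*Charging distance to switches.* Define $W_0=0$ and $W_{k+1}=\min_u[m_u^++P_uW_k]$. Then $W_k\in\mathcal C_k$ is the least expected number of $\Pi^+$-switches in $k$ stages. It vanishes on the $\Pi^+$-safe faces.

We claim that $W_\ell\ge p^\ell\rho^+$. Fix $x$ and a deterministic policy attaining $W_\ell(x)$. Let $B$ be the set of initial states from which this policy almost surely makes no switch in $\ell$ stages. Then $B$ is $\Pi^+$-safe. From any other state, a switch occurs along some sequence of states and observations of probability at least $p^\ell$. Thus $W_\ell(x)\ge p^\ell|x_{B^c}|$, which proves the claim.

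Let $W=\sum_{k=0}^{\ell-1}W_k$. Summing the inequalities $P_uW_k\ge W_{k+1}-m_u^+$ gives

$$P_uW\ge W+p^\ell\rho^+-\ell m_u^+.\tag{8}$$

By (7) and (8), the function

$$\Phi^+=p^{-\ell}W+(1+\ell p^{-\ell})\Theta$$

satisfies (6) for $\Pi^+$, and it is linear on the $\Pi^+$-safe faces.

Finally, $W\in\mathcal C_{\ell^2}$, $\Theta\in\mathcal C_{2n(K+1)/p}$ and $2n\le\ell$. So $\Phi^+\in\mathcal C_{K^+}$ with

$$K^++1\le4\ell^2p^{-\ell-1}(K+1).$$

There are fewer than $n$ refinements, which gives the constant $\kappa$. $\square$

### 3.3 ANALYSIS OF CONVERGENCE

**Definition 2** *A function $f\in\mathcal C_1$ is* admissible *if $f\le J^*$, $f\le P_uf$ for all $u$, and $f$ is linear on each safe face.*

Each $J_\eta$ is admissible. Indeed, $J_\eta\le P_uR_\eta J_\eta\le P_uJ_\eta$, and linearity follows from Lemma 1 in the leaky model. Passing to the limit shows that $J^\circ$ is admissible.

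The next lemma takes the place of the optimality equation.

**Lemma 2** *Consider a modified belief MDP, or the belief MDP of any POMDP, with transition operators $\tilde P_u$ and optimal costs $\tilde V_N$ and $\tilde J$. Let $F$ be bounded on $X$, with $F\le\tilde P_uF$ for all $u$. If $F\le\tilde V_N/N$ for some $N$, then $F\le\tilde J$.*

**Proof:** The mapping $\tilde Tv=\min_u[g_u+\tilde P_uv]$ is monotone, and $\tilde T(v+cF)\ge\tilde Tv+cF$ for $c\ge0$. If $\tilde V_{jN}\ge jNF$, then

$$\tilde V_{(j+1)N}\ge\tilde T^N(jNF)\ge\tilde V_N+jNF\ge(j+1)NF.$$

So $\tilde V_{jN}/(jN)\ge F$ for all $j\ge1$. Let $j\to\infty$. $\square$

**Proposition 3** *Let $f$ be admissible. Let $\tilde J_k$ be the cost approximations, of either type, of a face-accurate sequence $Q_k$. Then*

$$\liminf_{k\to\infty}\ \inf_{x\in X}\big[\tilde J_k(x)-f(x)\big]\ge0.$$

**Proof:** Fix $\delta>0$ and put

$$w=f+\delta\Phi,\qquad v=w+\delta\rho.\tag{9}$$

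Both functions are linear on safe faces, and on $X$ both lie between $f$ and $J^*+\delta\kappa$. By (6),

$$P_uw\ge v+\delta m_u\ge v.\tag{10}$$

Face-accuracy gives $Q_kv\ge v-\delta\rho=w$ for large $k$. Consequently

$$P_uQ_kv\ge v,\qquad Q_kP_uw\ge w,\qquad\forall u.$$

Fix $N$ and let $b_k=\|\tilde V_{k,N}/N-J^*\|$. Apply Lemma 2 with $F=v-\delta\kappa-b_k$ for type 1, and with $F=w-\delta\kappa-b_k$ for type 2. In both cases,

$$\tilde J_k\ge f-\delta\kappa-b_k.$$

For each $t$,

$$\|\tilde V_{k,t+1}-V_{t+1}\|\le\|\tilde V_{k,t}-V_t\|+\max_u\|\tilde P_{k,u}V_t-P_uV_t\|.$$

The last term tends to zero by Definition 1 with $\mathcal F=\{\emptyset\}$. Hence $b_k\to\|V_N/N-J^*\|$. Now let $N\to\infty$, using (F1), and then let $\delta\to0$. $\square$

Let $\tilde J_\theta^+$ denote the type 1 cost approximation of $Q_\theta^+$.

**Theorem 1** *For every finite POMDP:*

*(a) $\tilde J_\theta^+\le J^\circ$, and $\tilde J_\theta^+\to J^\circ$ uniformly as $\theta\to0$.*

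*(b) $J^\circ$ is the largest admissible function.*

*(c) The following are equivalent:*

- *(i) $J^*$ is linear on each safe face;*
- *(ii) $J^\circ=J^*$;*
- *(iii) for every face-accurate sequence of schemes, the cost approximations of both types converge uniformly to $J^*$.*

**Proof:** For concave $v$ we have $Q_\theta^+v\le R_\theta v$. Induction on the horizon then bounds $\tilde J_\theta^+$ by the optimal average cost of the leaky model with $\eta=\theta$. Thus $\tilde J_\theta^+\le J^\circ$.

Propositions 1 and 3 with $f=J^\circ$ now give (a). Applied to an arbitrary admissible $f$, they give $f\le\lim_\theta\tilde J_\theta^+=J^\circ$, which is (b).

If (i) holds, then $J^*$ is admissible, and (b) gives (ii). The converse holds because $J^\circ$ is admissible. Proposition 3 and the bound $\tilde J_k\le J^*$ show that (ii) implies (iii). Finally, (iii) applied to $Q_\theta^+$ gives (ii), by (a). $\square$

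Condition (i) holds whenever $J^*$ is constant, whether or not the optimality equation has a solution. By Lemma 1 it holds for revealing POMDP.

It also holds for every safety problem, where the cost $g$ is the indicator of a set of states that cannot be left. No block meets both this set and its complement, so safe controls give $J^*=g$ on safe faces.

Under (i), Theorem 1 gives convergence to $J^*$ of the $\epsilon$-discretization schemes $Q_\theta$, with either mapping of Yu and Bertsekas.

### 3.4 ERROR BOUNDS AND AN ALGORITHM

A stopping rule requires upper bounds on $J^\circ$. Enumerate the deterministic finite-state controllers as $\sigma_1,\sigma_2,\dots$. Each $J_{\sigma_k}$ is a linear function in $\mathcal C_1$, obtained from the limiting matrix of a finite Markov chain. Put $f_0(x)=|x|$ and

$$f_k(x)=\min\Big\{f_{k-1}(x),\ J_{\sigma_k}(x),\ \min_u(P_uf_{k-1})(x),\ \min_{B\text{ safe}}\big[(Lf_{k-1})(x_B)+|x_{B^c}|\big]\Big\}.\tag{11}$$

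**The algorithm computing $J^\circ(x)$ within $\delta$**

1. Compute the safe sets.
2. For $k=2,3,\dots$, compute $\tilde J^+_{1/k}(x)$ by solving the modified MDP, and compute $f_k(x)$ from (11).
3. Stop when $f_k(x)-\tilde J^+_{1/k}(x)\le\delta$, and return these two numbers.

**Theorem 2** *For every finite POMDP, $f_k$ decreases uniformly to $J^\circ$. For rational model data, rational $x$ and rational $\delta>0$, the algorithm terminates and returns an interval of length at most $\delta$ containing $J^\circ(x)$.*

**Proof:** Each $f_k$ lies in $\mathcal C_1$, so the sequence decreases uniformly to some $f\in\mathcal C_1$.

We have $J^\circ\le J_{\sigma_k}$ and $J^\circ\le P_uJ^\circ$. For safe $B$ we also have

$$J^\circ(x)\le J^\circ(x_B)+|x_{B^c}|=(LJ^\circ)(x_B)+|x_{B^c}|.$$

By induction, $f_k\ge J^\circ$ for all $k$.

Conversely, pass to the limit in (11). By (F2), $f\le J^*$. Also $f\le P_uf$ for every $u$, and $f\le Lf$ on each safe face. Since $f\ge Lf$ always holds, $f$ is linear on these faces. So $f$ is admissible, and Theorem 1(b) gives $f\le J^\circ$.

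Each iteration of the algorithm is a finite computation with rational numbers. Its two outputs bracket $J^\circ(x)$, and both converge to it. $\square$

In particular, this one algorithm approximates $J^*$ for every POMDP satisfying condition (i). It needs no mixing time, revelation rate or bound on a differential cost as input.

### 3.5 ANALYSIS OF MODEL PERTURBATIONS

We now show that $J^\circ$ is not tied to our particular choice of leak.

Let $M'$ be a model with the same states, controls and costs as $M$. It may have additional observations, for which we set $M_{u,z}=0$. Call $M'$ an *$\eta$-perturbation* of $M$ if

$$M'_{u,z}\ge(1-\eta)M_{u,z}\quad\text{for all }u,z,$$

and $A'_u(s,\bar s)=0$ whenever $A_u(s,\bar s)=0$.

Every $\eta$-perturbation is within total variation distance $\eta$ of $M$ at each state and control. Conversely, every model within distance $\eta p$ that adds no state transition is an $\eta$-perturbation.

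**Theorem 3** *For every finite POMDP $M$:*

*(a) Uniformly in $x$,*

$$J^\circ(x)=\lim_{\eta\downarrow0}\ \inf\{J^*_{M'}(x):M'\text{ is an }\eta\text{-perturbation of }M\}.$$

*(b) $J^\circ(x)$ is continuous in $M$ on each set of models with a fixed zero pattern.*

*(c) Suppose the cost is 0 on a target set that cannot be left, and 1 elsewhere. Then*

$$0\le J^\circ-J_\eta\le2\kappa\eta/p.$$

**Proof:** Let $M'$ be an $\eta$-perturbation and put $\delta=2\eta/p$. We claim that, for any $N$ and $b\ge0$,

$$V'_N/N\ge J^*-b\quad\Longrightarrow\quad J^*_{M'}\ge J^\circ-\delta\kappa-b.\tag{12}$$

This is trivial if $\delta\kappa>1$. Otherwise take $v$ and $w$ from (9) with $f=J^\circ$, so that $v\in\mathcal C_2$.

By (10), $P_uv\ge P_uw\ge v$. Since $R_\eta v=v$ on safe faces, Lemma 1 applies to $v$ in the leaky model. So $v(e_s)$ is constant on blocks.

Write $M'=(1-\eta)M+\eta M''$, where $M''$ is a model that adds no state transition. If $m_u(s)=0$, then $(P''_uLv)(e_s)=(P_uLv)(e_s)=v(e_s)$. Otherwise $m_u(s)\ge p$, and the two expectations differ by at most 2. Hence

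$$P''_uv\ge P''_uLv\ge P_uLv-\frac2p\,m_u.$$

By (2), $R_\eta v\ge v-2\eta\rho\ge w$. Superadditivity and (10) now give

$$P'_uv\ge(1-\eta)P_uv+\eta P''_uv\ge P_uR_\eta v-\delta m_u\ge P_uw-\delta m_u\ge v.$$

Lemma 2 with $F=v-\delta\kappa-b$ proves (12).

(a) Under any policy, the models $M$ and $M'$ can be coupled to agree for $N$ stages with probability at least $1-N\eta$. So (12) applies with $b=N\eta+\|V_N/N-J^*\|$. Letting $\eta\to0$ and then $N\to\infty$ gives one inequality. The other holds because the leaky model is an $\eta$-perturbation and $J_\eta\le J^\circ$.

(b) Let $M^j\to M$ with the same zero pattern. The leaky version of $M^j$ with rate $1/j$ is an $\eta_j$-perturbation of $M$, with $\eta_j\to0$. Its optimal cost is at most $J^\circ_{M^j}$. So (a) gives $\liminf_jJ^\circ_{M^j}\ge J^\circ_M$.

For the reverse inequality, note that all these models have the same safe sets. The limiting matrix of a finite Markov chain is continuous in the transition probabilities when their zero pattern is fixed. Hence each $J_\sigma$ is continuous in the model, and by induction so is each $f_k$. Thus $\limsup_jJ^\circ_{M^j}\le f_{k,M}$ for every $k$. Let $k\to\infty$ and use Theorem 2.

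(c) The cost $g$ does not depend on the control, and $P_ug\le g$. Therefore $J^*\le g=V'_1$. Apply (12) to the leaky model with $N=1$ and $b=0$. $\square$

In contrast with (b), $J^*$ can be discontinuous even when no transition is added (Chatterjee, Saona, and Ziliotto, 2022).

For reachability problems and any fixed accuracy, (c) shows that a leak rate with exponentially many bits suffices. The exponential-time algorithm of (Asadi, Chatterjee, and Lurie, 2026), applied to that leaky model, then approximates $J^\circ$ in doubly exponential time.

## 4 TWO COUNTEREXAMPLES

### 4.1 FAILURE OF REGULAR GRIDS

The first example shows that face-accuracy in Theorem 1(c) cannot be replaced by a vanishing mesh size.

The states are $a,b,c_1,c_2$ and two absorbing states, *win* and *lose*. There is a single observation, and there are three controls.

- Control 0 sends $a$ to $c_1$ or $c_2$ with equal probabilities, and fixes $b$.
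- Control 1 sends $a$ to $a$ or $b$ with equal probabilities, and fixes $b$.
- Control 2 sends both $a$ and $b$ to $a$.

At $c_i$, control $i$ leads to *win* at cost 0, and the other controls lead to *lose* at cost 1. The cost is $1/2$ at $a$ and $b$, 0 at *win*, and 1 at *lose*. Let

$$J(x)=x(\textit{lose})+\tfrac12\big(x(a)+x(b)\big)+\min\{x(c_1),x(c_2)\}.$$

Direct substitution gives $P_uJ=g_u$ and $\min_ug_u=J$. Hence $V_N=NJ$ and $J^*=J$. The multichain optimality equations hold with the continuous differential cost $h^*=0$.

Each $c_i$ is a block by itself and is left immediately, so it belongs to no safe set. Condition (i) therefore holds, and the approximations of $Q_\theta$ at $e_a$ converge to $J^*(e_a)=1/2$.

Now take the regular grid whose coordinates are multiples of $1/q$. Use any convex representation that rounds each coordinate $x(s)$ to $\lfloor qx(s)\rfloor/q$ or $\lceil qx(s)\rceil/q$, as Lovejoy's triangulation does. In the type 1 modified MDP, the belief $e_a$ consists of $q$ units of mass. The controller can proceed as follows.

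1. Repeat control 1 until exactly one unit remains at $a$.
2. Apply control 0. Rounding puts that entire unit on one state $c_i$.
3. Apply control $i$, which sends the unit to *win*.
4. Apply control 2 to collect the remaining units at $a$, and repeat.

All the mass reaches *win* in finitely many stages. Thus $\tilde J(e_a)=0$ for every $q$. A similar difference between finitely many tokens and a continuum is known in population control (Bertrand et al., 2019).

### 4.2 FAILURE OF ALL GRIDS

The second example shows that when (i) fails, it may be impossible for any grid to improve on $J^\circ$. It adapts the coin comparison of (Freivalds, 1981).

The states are $1,2,3$ and the observed absorbing states *win* and *lose*. The cost is 0 at *win* and 1 elsewhere. Fix $\beta\in(0,1)$, and let $x_0=(\frac{1-\beta}2,\beta,\frac{1-\beta}2)$ on $\{1,2,3\}$.

- Under control $+$, states $1,2,3$ remain in place with probabilities $1,\frac12,\frac14$, and the observation is "stay". Otherwise the state is redrawn from $x_0$, and the observation is "restart".
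- Control $-$ acts in the same way with probabilities $\frac14,\frac12,1$.
- Control *stop* sends state 2 to *win*, and states 1 and 3 to *lose*.

Let $\Lambda=\mathrm{diag}(2,1,\frac12)$. Before stopping, every belief reached from $x_0$ is proportional to $x_0\Lambda^k$ for some integer $k$. Since $2^k+2^{-k}\ge2$, such a belief gives state 2 probability at most $\beta$. Hence $J^*(x_0)=1-\beta$.

Take any scheme and either type of modified MDP. For a belief $y$ on $\{1,2,3\}$, let $C_y$ be the finite set of beliefs reachable from $y$ under the controls $\pm$. Let $\mathcal K$ be the cone generated by $C_y$.

For $x\in C_y$ and $u=\pm$, each vector $xM_{u,z}$ is a nonnegative combination of beliefs that can follow $x$. So $\mathcal KM_{u,z}\subseteq\mathcal K$. The observation "stay" gives $\mathcal K\Lambda=\mathcal K$, and "restart" gives $x_0\in\mathcal K$.

Thus $\Lambda$ permutes the finitely many extreme rays of $\mathcal K$. Each ray is fixed by a positive power of $\Lambda$, and so is a coordinate axis. Since $x_0(2)>0$, it follows that $e_2\in C_y$.

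This holds for every $y$, and the modified MDP is finite after one stage. Choosing $\pm$ at random therefore reaches $e_2$ almost surely, and stopping there wins. Every scheme gives

$$\tilde J(x_0)=0=J^\circ(x_0),$$

where the second equality follows from Theorem 1(a). Meanwhile $J^*(x_0)$ can be made arbitrarily close to 1.

## 5 CONCLUSION

We have constructed discretized lower approximations that converge for every finite average cost POMDP. Their limit is the lower semicontinuous envelope of the optimal cost, and it is always computable. It equals the optimal cost exactly when the latter is linear on the safe faces.

The results have two limitations. First, $J^\circ$ can be strictly below $J^*$ even in easy problems, for instance when the controller may wait indefinitely before an irreversible guess. Our exactness condition therefore does not cover all posterior-deterministic POMDP, and a particular scheme may converge to $J^*$ when the condition fails. Second, the proof of Proposition 1 uses compactness and gives no rate for the geometric grid. The algorithm certifies its accuracy, but we have obtained a running-time bound for computing $J^\circ$ only in the reachability case.
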